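\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Approach to the Value Function\\
in Maximum Hands-off Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the least $L^0$ norm of a control, bounded by one in
magnitude, that brings a single-input linear time-invariant system to the
origin at a fixed time. Ikeda and Nagahara showed that, for a controllable
system with a nonsingular state matrix, this value is a continuous and
strictly convex function of the initial state on the whole reachable set. We
give a short, self-contained proof under the same assumption. The graph of
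the value function is obtained as a continuous image of a closed hemisphere,
which gives continuity, and one pointwise inequality gives strict convexity.
The proof needs no $L^1$ relaxation, minimum principle, weak compactness or
separation theorem, and the existence and uniqueness of the optimal control
come out of the same argument.
\end{abstract}

\noindent\textbf{Keywords:} Optimal control, sparse control, value function,
continuity, strict convexity, linear systems.

\section{Introduction}
\label{sec:introduction}

In many control systems it pays to leave the actuator switched off for as
long as the task allows. \emph{Maximum hands-off control}, introduced by
Nagahara, Quevedo and Ne\v{s}i\'c \cite{NQN13}, expresses this aim by
minimizing the $L^0$ norm of the input, that is, the length of its support.
The minimum, as a function of the initial state, is the \emph{value
function}. Its regularity matters for sensitivity analysis and for the
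stability of model predictive control.

The $L^0$ norm is neither continuous nor convex. Ikeda and Nagahara
\cite{IN14} nevertheless proved that the value function is continuous and
strictly convex on the reachable set, provided that the single-input plant
$(A,B)$ is controllable and $A$ is nonsingular. They pass to the $L^1$
problem by means of the minimum principle \cite{AF} and the equivalence
theorem of \cite{NQN13}. They then obtain continuity by identifying the
interior and the boundary of every sublevel set, using three lemmas of
H\'ajek \cite{Haj}, and strict convexity by examining the nine pairs of values
that two bang-off-bang controls can take.

A shorter route to continuity, which needs only controllability, was given in
\cite{IN15}, following \cite{INO}. It combines the convexity of the $L^1$
value function, the closedness of its sublevel sets, and its value on the
boundary of the reachable set. This route still needs the equality of the
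$L^0$ and $L^1$ values, which is derived from existence theorems and the
minimum principle, and it does not give strict convexity. For the $L^1$ cost,
Agrachev and Kazandjian \cite{AK} also treat continuity with respect to the
plant and the horizon, using weak compactness.

These proofs start from an optimal control and work out its properties. We go
in the opposite direction. We write down a family of threshold controls
indexed by a closed hemisphere, check directly that each one is
$L^0$-optimal, and show that the family serves every reachable initial state.
Under the assumption of \cite{IN14}, both theorems of that paper then follow
in a few lines each. Only the identity theorem, bounded convergence and
compactness in Euclidean space are used.

The ingredients have a history. Threshold controls and the argument that
they switch finitely often are classical in minimum-fuel control
\cite[Chapter~6]{AF}, and Chatterjee et al.\ \cite{CNQR} derived the threshold
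form for the $L^0$ cost from a nonsmooth maximum principle. Checking
optimality by maximizing a Lagrangian, with no convexity, is the argument of
Everett \cite{Eve}. Searching for a control through its costate goes back at
least to Neustadt \cite{Neu}. Dual functionals like the one in our appendix
are used by Fabre, Puel and Zuazua \cite{FPZ} and by Biccari and Zuazua
\cite{BZ}, and the way we make its gradient small is a standard
finite-dimensional form of Ekeland's principle \cite{Eke},
\cite[Section~2.1]{BL}. Our contribution is to combine these ideas into a
direct proof for the $L^0$ value function, valid up to the boundary of the
reachable set. No result of these works is assumed.

Section~\ref{sec:preliminaries} fixes the notation, and
Section~\ref{sec:problem} states the control problem. Continuity is proved in
Section~\ref{sec:continuity} and strict convexity in
Section~\ref{sec:convexity}. Section~\ref{sec:example} works out an example,
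and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $m$ for the Lebesgue measure,
and $a_+\triangleq\max\{a,0\}$. A function $f$ on a convex set is
\emph{strictly convex} if
$f((1-\lambda)x+\lambda y)<(1-\lambda)f(x)+\lambda f(y)$ whenever $x\neq y$
and $0<\lambda<1$.

Fix $T>0$, and let $\mathcal K$ be the convex set of measurable functions
$v:[0,T]\to[-1,1]$. For $v\in\mathcal K$, put
$\|v\|_1\triangleq\int_0^T|v(t)|\,dt$. As in \cite{IN14}, $\|v\|_0$ is the
measure of the closure of $\{t:v(t)\neq0\}$. If we set $\phi_0(0)\triangleq0$
and $\phi_0(a)\triangleq1$ for $a\neq0$, then
\begin{equation}
 \|v\|_0\ \geq\ \int_0^T\phi_0(v(t))\,dt .
 \label{eq:kernel}
\end{equation}
Some papers take the right-hand side as the definition of $\|v\|_0$. Our
proofs apply to either definition.

Apart from elementary properties of compact sets, we use two facts. By the
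\emph{identity theorem}, a real-analytic function on $\mathbb R$ that takes
the same value at infinitely many points of $[0,T]$ is constant. By the
\emph{bounded convergence theorem}, a uniformly bounded sequence of
measurable functions that converges almost everywhere (a.e.) on $[0,T]$
converges in $L^1$.

\section{Maximum Hands-off Control Problem}
\label{sec:problem}

The plant is
\[
 \dot x(t)=Ax(t)+Bu(t),\qquad
 A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times1},
\]
and our only hypothesis is that of \cite{IN14}.

\begin{assum}
\label{assum}
$A$ is nonsingular and $(A,B)$ is controllable.
\end{assum}

Define
\[
 g(t)\triangleq-e^{-At}B,\qquad Lv\triangleq\int_0^Tg(t)v(t)\,dt .
\]
A control $v$ steers $x(0)=\xi$ to $x(T)=0$ exactly when $Lv=\xi$. The set of
\emph{admissible controls} for $\xi$ and the \emph{reachable set} are
therefore
\[
 \mathcal U(\xi)\triangleq\{v\in\mathcal K:Lv=\xi\},\qquad
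 \mathcal R\triangleq L(\mathcal K).
\]
The set $\mathcal R$ is convex, since it is a linear image of $\mathcal K$.
Since $\mathcal K=-\mathcal K$, the sign of $g$ does not affect $\mathcal R$.

\begin{prob}[Maximum hands-off control]
\label{prob}
Given $\xi\in\mathcal R$, minimize $\|v\|_0$ over $v\in\mathcal U(\xi)$.
\end{prob}

Its value function is
\[
 V(\xi)\triangleq\inf_{v\in\mathcal U(\xi)}\|v\|_0,\qquad \xi\in\mathcal R .
\]
We do not assume that the infimum is attained; this will be proved.

\section{Continuity of Value Function}
\label{sec:continuity}

Let $\mathcal Q$ be the set of nonzero pairs $q=(p,\mu)$ with
$p\in\mathbb R^n$ and $\mu\geq0$. For $q\in\mathcal Q$, define the
\emph{threshold control}
\[
 u_q(t)\triangleq
 \begin{cases}
  \sgn\bigl(p^\top g(t)\bigr),&\text{if }|p^\top g(t)|>\mu,\\
  0,&\text{otherwise},
 \end{cases}
\]
together with its initial state and its cost,
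\[
 X(q)\triangleq Lu_q,\qquad C(q)\triangleq\|u_q\|_0 .
\]
Multiplying $q$ by a positive number does not change $u_q$. Hence every
threshold control is obtained from a point of the compact hemisphere
\[
 \mathcal S\triangleq\{(p,\mu):\|p\|^2+\mu^2=1,\ \mu\geq0\}.
\]
The first of our two lemmas shows that these controls are optimal.

\begin{lem}
\label{lem:threshold}
Let Assumption~\ref{assum} hold, and let $q=(p,\mu)\in\mathcal Q$.
\begin{enumerate}
\item[(a)] The set $Z_q\triangleq\{t\in[0,T]:|p^\top g(t)|=\mu\}$ is finite.
\item[(b)] $C(q)=\|u_q\|_1$, and the maps $X$ and $C$ are continuous on
$\mathcal Q$.
\item[(c)] If $v\in\mathcal K$ is not a.e.\ equal to $u_q$, then
\begin{equation}
 \mu\bigl(\|v\|_0-C(q)\bigr)>p^\top\bigl(Lv-X(q)\bigr).
 \label{eq:key}
\end{equation}
\item[(d)] Up to null sets, $u_q$ is the unique solution of
Problem~\ref{prob} for the initial state $X(q)$. In particular,
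$V(X(q))=C(q)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $Z_q$ is infinite, the analytic function $p^\top g$ is identically
$\mu$ or identically $-\mu$. Its derivatives of orders $1,\dots,n$ at $t=0$
then vanish, so
\[
 p^\top A\,[\,B\ \ AB\ \cdots\ A^{n-1}B\,]=0 .
\]
Assumption~\ref{assum} gives $p=0$, and hence $\mu=0$. This contradicts
$q\neq0$.

(b) Taking the closure of $\{t:|p^\top g(t)|>\mu\}$ adds only points of
$Z_q$, so $C(q)=\int_0^T\phi_0(u_q)\,dt=\|u_q\|_1$. If $q_k\to q$ in
$\mathcal Q$ and $t\notin Z_q$, then $u_{q_k}(t)=u_q(t)$ for all large $k$.
By bounded convergence, $u_{q_k}\to u_q$ in $L^1$. Thus $X(q_k)\to X(q)$ and
$C(q_k)\to C(q)$.

(c) Fix $t\notin Z_q$ and put $s\triangleq p^\top g(t)$. On $[-1,1]$, the
function $a\mapsto sa-\mu\phi_0(a)$ vanishes at $a=0$ and equals $sa-\mu$
elsewhere. Its only maximizer is $0$ if $|s|<\mu$, and $\sgn(s)$ if
$|s|>\mu$. In both cases the maximizer is $u_q(t)$. Since $v\neq u_q$ on a
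set of positive measure, integration gives
\[
 p^\top Lv-\mu\int_0^T\phi_0(v(t))\,dt<p^\top X(q)-\mu C(q).
\]
Now \eqref{eq:key} follows from \eqref{eq:kernel}.

(d) Let $v\in\mathcal U(X(q))$. If $v=u_q$ a.e., then $\|v\|_0\geq C(q)$ by
\eqref{eq:kernel}. Otherwise \eqref{eq:key} reads $\mu(\|v\|_0-C(q))>0$, and
$\mu\geq0$ forces $\|v\|_0>C(q)$.
\end{proof}

The second lemma shows that no initial state is missed.

\begin{lem}
\label{lem:onto}
Under Assumption~\ref{assum}, $X(\mathcal S)=\mathcal R$.
\end{lem}

\begin{proof}
The proof, which uses only parts (a) and (b) of Lemma~\ref{lem:threshold},
is in Appendix~\ref{sec:appendix}.
\end{proof}

Together, the lemmas say that Problem~\ref{prob} has a solution for every
$\xi\in\mathcal R$, unique up to null sets, and that the graph of $V$ is the
image of $\mathcal S$ under the continuous map $(X,C)$.

\begin{thm}
\label{thm:continuity}
Under Assumption~\ref{assum}, the value function $V$ is continuous on
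$\mathcal R$.
\end{thm}

\begin{proof}
Let $F\subset\mathbb R$ be closed. By Lemmas~\ref{lem:threshold}(d)
and~\ref{lem:onto},
\[
 V^{-1}(F)=X\bigl(\mathcal S\cap C^{-1}(F)\bigr).
\]
By Lemma~\ref{lem:threshold}(b), this is a continuous image of a compact set,
so it is closed.
\end{proof}

The $L^1$ problem has played no part so far. Its equivalence with
Problem~\ref{prob}, on which \cite{IN14} is based, can now be read off.

\begin{cor}
\label{cor:L1}
Under Assumption~\ref{assum}, the function
$V_1(\xi)\triangleq\inf_{v\in\mathcal U(\xi)}\|v\|_1$ equals $V$ on
$\mathcal R$, and is therefore continuous there.
\end{cor}

\begin{proof}
For $|s|\neq\mu$, the function $a\mapsto sa-\mu|a|$ has the same unique
maximizer on $[-1,1]$ as $a\mapsto sa-\mu\phi_0(a)$. Since $C(q)=\|u_q\|_1$,
the proofs of Lemma~\ref{lem:threshold}(c) and (d) remain valid with
$\|v\|_1$ in place of $\|v\|_0$. Thus $V_1(X(q))=C(q)=V(X(q))$, and
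Lemma~\ref{lem:onto} finishes the proof.
\end{proof}

\section{Convexity of Value Function}
\label{sec:convexity}

Strict convexity comes from averaging two instances of \eqref{eq:key}.

\begin{thm}
\label{thm:convexity}
Under Assumption~\ref{assum}, the value function $V$ is strictly convex on
$\mathcal R$.
\end{thm}

\begin{proof}
Let $\xi\neq\eta$ be points of $\mathcal R$, let $0<\lambda<1$, and put
$\zeta\triangleq(1-\lambda)\xi+\lambda\eta\in\mathcal R$. By
Lemma~\ref{lem:onto}, $\zeta=X(q)$ for some $q=(p,\mu)\in\mathcal S$, and
then $V(\zeta)=C(q)$. Both $\xi$ and $\eta$ differ from $\zeta$, so neither
of their optimal controls is a.e.\ equal to $u_q$. Applying \eqref{eq:key} to
these two controls gives
\[
 \mu\bigl(V(\xi)-V(\zeta)\bigr)>p^\top(\xi-\zeta),\qquad
 \mu\bigl(V(\eta)-V(\zeta)\bigr)>p^\top(\eta-\zeta).
\]
Add these with weights $1-\lambda$ and $\lambda$. The right-hand sides
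cancel, leaving
\[
 \mu\bigl((1-\lambda)V(\xi)+\lambda V(\eta)-V(\zeta)\bigr)>0 .
\]
Since $\mu\geq0$, the second factor is positive.
\end{proof}

By Corollary~\ref{cor:L1}, $V_1$ is also strictly convex on $\mathcal R$
under Assumption~\ref{assum}.

\section{Example}
\label{sec:example}

The harmonic oscillator
\[
 A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
 B=\begin{bmatrix}0\\1\end{bmatrix},\qquad T=\pi,
\]
satisfies Assumption~\ref{assum}, and $g(t)=(\sin t,-\cos t)^\top$. If
$\mu>\|p\|$, then $u_q=0$. Every other $q\in\mathcal Q$ is a positive
multiple of $(g(\theta),\cos\alpha)$ with $\theta\in\mathbb R$ and
$0\leq\alpha\leq\pi/2$. For this pair, $p^\top g(t)=\cos(t-\theta)$.

Extend $u_q$ to $\mathbb R$ by its defining formula. Both $gu_q$ and $|u_q|$
have period $\pi$, so we may integrate them over
$[\theta-\pi/2,\theta+\pi/2]$. On this interval $u_q(t)=1$ for
$|t-\theta|<\alpha$, and $u_q(t)=0$ otherwise. Hence
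\[
 X(q)=2(\sin\alpha)\,g(\theta),\qquad C(q)=2\alpha ,
\]
and Lemmas~\ref{lem:threshold} and~\ref{lem:onto} give
\[
 \mathcal R=\{\xi:\|\xi\|\leq2\},\qquad V(\xi)=2\arcsin\frac{\|\xi\|}{2}.
\]
This function is continuous and strictly convex on the closed disc, but it is
not Lipschitz. The boundary circle is reached only with $\mu=0$. This is why
we use the closed hemisphere rather than the normalization $\mu=1$.

\section{Conclusion}
\label{sec:conclusion}

For a controllable single-input linear system with nonsingular $A$, we have
given an elementary proof that the maximum hands-off value function is
continuous and strictly convex on the entire reachable set. Continuity comes
from the compactness of the family of threshold controls, and strict
convexity from the inequality that proves their optimality. The existence and
uniqueness of optimal controls, and the equality of the $L^0$ and $L^1$
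values, are consequences of the argument rather than inputs to it.

\appendix
\section{Proof of Lemma~\ref{lem:onto}}
\label{sec:appendix}

The set $X(\mathcal S)$ is contained in $\mathcal R$, and it is compact by
Lemma~\ref{lem:threshold}(b). It is therefore enough to show that every
$\xi\in\mathcal R$ lies within any $\varepsilon>0$ of $X(\mathcal S)$. Define
\[
 f(p)\triangleq\int_0^T\bigl(|p^\top g(t)|-1\bigr)_+\,dt-p^\top\xi,
 \qquad p\in\mathbb R^n .
\]
Since $\xi=Lv$ for some $v\in\mathcal K$, we have
$p^\top\xi\leq\int_0^T|p^\top g(t)|\,dt$, and so $f\geq-T$.

The integrand is Lipschitz in $p$, uniformly in $t$. For $t$ outside the
finite set $Z_{(p,1)}$, it is differentiable at $p$ with gradient
$g(t)u_{(p,1)}(t)$. Bounded convergence, applied to the difference quotients,
shows that $f$ is differentiable with
\[
 \nabla f(p)=X(p,1)-\xi .
\]

The continuous function $f(p)+\varepsilon\|p\|$ tends to infinity as
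$\|p\|\to\infty$, so it has a minimizer $p_\varepsilon$. By the triangle
inequality, $f(p_\varepsilon+h)-f(p_\varepsilon)\geq-\varepsilon\|h\|$ for
all $h\in\mathbb R^n$. Hence
\[
 \|X(p_\varepsilon,1)-\xi\|=\|\nabla f(p_\varepsilon)\|\leq\varepsilon .
\]
Rescaling $(p_\varepsilon,1)$ to unit length does not change $X$, so
$X(p_\varepsilon,1)\in X(\mathcal S)$, as required. \qed

\end{document}
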